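# Per-Axis Torque Clipping Can Turn Tumble Recovery into Unbounded Spin-Up: Mechanism, Analysis, and Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many attitude control laws, including recent axis–angle laws for tumble recovery, cancel the gyroscopic torque. We prove that such a law, when clipped along three orthogonal actuator axes, can accelerate a fast tumble forever, even though its model is exact. For every body with distinct principal moments and every choice of torque limits, there are actuator frames arbitrarily close to the principal frame for which all sufficiently fast tumbles in a solid cone gain angular momentum linearly in time. The rate can approach one third of an actuator's torque limit, however small the misalignment. With equal limits, a small enough misalignment about almost any axis produces a cone that covers any prescribed fraction below one quarter of all directions. Gains, bounded attitude terms, and switching rules affect only how fast the tumble must be. In contrast, under damped set-point regulation, the spin is ultimately bounded if the frames coincide exactly or if the cancellation term is limited separately.

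## I. Introduction

Gonçalves, Bena, and Pérez-Arancibia [1], [2] introduced axis–angle attitude laws and used them to recover a thrown quadrotor. Like the eigenaxis regulator of [3] and the geometric controller of [4], these laws contain the term $\omega\times J\omega$, which cancels the nonlinearity in Euler's equation. In [1], the proportional term is shaped to make saturation less likely, and the treatment of saturation is left open. The basic question is whether such a law, once clipped, still stops every tumble.

Bounded torque is not itself an obstacle. Any spin can be stopped by a bounded torque [5], and saturated attitude laws with global or almost global guarantees are known [6]–[8]. Anti-windup schemes for nonlinear mechanical systems add dynamics to the nominal controller [9]. These results concern laws designed or modified for saturation. It is also known that cancelling a nonlinearity can waste effort and reduce robustness [10]. The term cancelled here looks harmless, however, because it does no work and averages to zero along a periodic free motion. We know of no earlier proof that clipping it can cause unbounded spin.

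The cause is rectification. At high spin, the cancellation term dominates the command, and each actuator retains only the sign of its component. That component has zero mean, but its sign need not. For bodies with distinct principal moments and three orthogonal, symmetrically clipped actuators, we show that the resulting mean torque can both stabilize a tumbling pattern and accelerate it.

- If the actuator frame is turned about the major or minor principal axis, a closed-form window of torque-limit ratios gives runaway (Proposition 2).
- With equal limits, every such body runs away under a small enough misalignment about almost any axis, from a fraction of directions that can be taken arbitrarily close to one quarter (Proposition 3).
- With arbitrary limits, suitable arbitrarily small misalignments give runaway at a rate arbitrarily close to one third of a torque limit (Proposition 4).
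- With exact alignment and damped set-point regulation, there is no runaway (Proposition 5). A model with diagonal inertia in the actuator frame therefore cannot reveal the effect.

The runaway statements apply above a spin threshold that depends on the gains and that we do not compute. Averaging over the free rotation is a classical method [11], and the mechanism resembles the rectification of vibration by dry friction [12].

Section II sets up the model, and Section III proves the runaway results. Section IV treats aligned actuators and a repaired law. Section V concludes, and two calculations are given in the Appendix.

***Notation***

1. The symbol $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sat}_b(x)=\max\{-b,\min\{x,b\}\}$.
2. Components of vectors refer to a right-handed principal frame $\{e_1,e_2,e_3\}$.
3. $\operatorname{Rot}(\gamma)$ is the rotation through the angle $\|\gamma\|$ about the vector $\gamma$.
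4. For a number $x\in[0,1]$, we write $x'=\sqrt{1-x^2}$.

## II. Background

Let $J=\operatorname{diag}\{J_1,J_2,J_3\}$ be the inertia matrix, $\omega$ the angular velocity, and $h=J\omega$ the angular momentum. Euler's equation is

$$
\dot h=-g+\tau,\qquad g=\omega\times J\omega. \tag{1}
$$

The laws of [1] command the torque

$$
g+J\left[k_\Theta p_{\rm e}+k_\omega\omega_{\rm e}+\dot\omega_{\rm d}\right]. \tag{2}
$$

Here $\omega_{\rm d}$ is the reference rate and $\omega_{\rm e}=\omega_{\rm d}-\omega$. The vector $p_{\rm e}$ is the error axis multiplied by $\sin(\Theta_{\rm e}/2)$, $\Theta_{\rm e}/2$, or $2\sin(\Theta_{\rm e}/4)$, where $\Theta_{\rm e}\in[0,2\pi)$ is the error angle.

The actuators have orthonormal body-fixed axes $a_1,a_2,a_3$ and limits $b_1,b_2,b_3>0$. A command $z$ produces the torque

$$
\operatorname{Sat}(z)=\sum_{j=1}^3 a_j\operatorname{sat}_{b_j}(a_j^Tz).
$$

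*Misalignment* means only that the $a_j$ are not all principal axes, so the body has products of inertia in the actuator frame. The controller knows these products exactly.

We study the closed loop

$$
\dot h=-g+\operatorname{Sat}(g+v),\qquad \|v(t)\|\le N\bigl(1+t+\|h(t)\|\bigr), \tag{3}
$$

where $N$ is a constant. A *solution* is a locally absolutely continuous function $h$ on $[0,\infty)$ that satisfies (3) almost everywhere for some measurable $v$. This covers (2) whenever the reference has bounded rate and acceleration. It also covers matrix gains, any bounded attitude term, any rule for switching between the short and long rotations, and integrals of bounded errors.

Except in Proposition 6, the three principal moments are distinct. We let $J_2$ be the middle one, so $J_3$ is either the largest or the smallest. Define

$$
\delta=J_2^{-1}-J_3^{-1},\qquad
r=\sqrt{\frac{J_1^{-1}-J_3^{-1}}{J_2^{-1}-J_3^{-1}}}>1,\qquad
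\mu=\sqrt{r^2-1}.
$$

Then

$$
g=\delta\,(h_2h_3,\ -r^2h_1h_3,\ \mu^2h_1h_2). \tag{4}
$$

Exchanging the labels $1$ and $3$ replaces $r^{-2}$ by $1-r^{-2}$. Hence every such body has a labeling with $r\le\sqrt2$.

## III. Runaway of the Clipped Closed Loop

### A. Averaged Dynamics and a Runaway Criterion

For $\sigma=\pm1$, consider the wedge

$$
W_\sigma=\{h:\ \sigma h_3>\mu|h_1|\}.
$$

It contains the fraction $\pi^{-1}\arcsin(1/r)$ of all directions of $h$. The free motion conserves

$$
A=\sqrt{h_1^2+h_2^2/r^2},\qquad C=\sqrt{h_3^2+\mu^2h_2^2/r^2}.
$$

We call $\kappa=\mu A/C$ the *shape* of the tumble. On $W_\sigma$, away from the axis $e_3$, we have $0<\kappa<1$ and

$$
h=(A\cos\phi,\ rA\sin\phi,\ \sigma C\Delta),\qquad \Delta=\sqrt{1-\kappa^2\sin^2\phi},
$$

with $\|h\|=C\sqrt{1+\kappa^2/\mu^2}$. For bounded torque, (1) becomes

$$
\begin{aligned}
C\dot\kappa&=\mu\tau_1\cos\phi+\frac{\mu\kappa'^2}{r}\tau_2\sin\phi-\sigma\kappa\Delta\tau_3=:\mathcal F(\tau),\\
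\dot C&=\frac{\mu\kappa}{r}\tau_2\sin\phi+\sigma\Delta\tau_3=:\mathcal G(\tau),\\
\dot\phi&=\sigma\delta rC\Delta+O(1/A).
\end{aligned} \tag{5}
$$

Put $\nu=\sigma\operatorname{sgn}\delta$, so that choosing $\nu$ amounts to choosing a wedge. By (4),

$$
g=|\delta|\,rAC\,n,\qquad n=\nu\,(\Delta\sin\phi,\ -r\Delta\cos\phi,\ \sigma\mu\kappa\sin\phi\cos\phi). \tag{6}
$$

The time average over a free motion is

$$
\langle f\rangle=\frac1{4K}\int_0^{2\pi}\frac{f\,d\phi}{\Delta},\qquad K=K(\kappa)=\frac14\int_0^{2\pi}\frac{d\phi}{\Delta}.
$$

We define the high-spin torque and its two averages by

$$
\tau^\infty=\sum_j b_ja_j\operatorname{sgn}(a_j^Tn),\qquad
F(\kappa)=\langle\mathcal F(\tau^\infty)\rangle,\qquad
G(\kappa)=\langle\mathcal G(\tau^\infty)\rangle. \tag{7}
$$

Both averages are sums of one term per actuator, and they have the following properties.

**(P1)** They are continuous on $(0,1)$. Indeed, the components of $n$ are linearly independent analytic functions of $\phi$. Each $a_j^Tn$ therefore has finitely many zeros, and bounded convergence applies.

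**(P2)** The $j$th term is smooth in $\kappa$ and in the system parameters wherever the zeros of $a_j^Tn$ are simple. This follows by splitting the integral at those zeros and using the implicit function theorem.

**(P3)** The $j$th term is unchanged if $a_j$ is negated or rotated through $\pi$ about $e_3$. For the rotation, substitute $\phi+\pi$ for $\phi$.

A compact interval $I\subset(0,1)$ is a *runaway interval* for $W_\sigma$ if it has an interior point $\kappa_*$ such that

$$
(\kappa-\kappa_*)F(\kappa)<0\ \text{ on } I\setminus\{\kappa_*\},\qquad G(\kappa_*)>0.
$$

Its *cone* is $\{h\in W_\sigma:\kappa\in I\}$. Neither depends on $v$.

**Proposition 1.** *Let $I$ be a runaway interval. For every $N$, there is an $R$ such that every solution of (3) that starts in the cone of $I$ with $\|h(0)\|\ge R$ satisfies*

$$
\kappa(t)\to\kappa_*,\qquad \frac{\|h(t)\|}{t}\to\Gamma:=G(\kappa_*)\sqrt{1+\kappa_*^2/\mu^2}>0.
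$$

*Proof.* By (P1), $I$ lies in the interior of a slightly larger runaway interval $I_1$.

We first analyze one revolution of $\phi$. Suppose that at a time $t_0$ the solution has coordinates $C$ and $\kappa\in I_1$, with $C$ large and $t_0\le C^{3/2}$. By (5), $\phi$ is monotone and completes a revolution in a time $T$, where $CT$ lies between two positive constants. Meanwhile, $C$ and $\kappa$ vary by $O(C^{-1})$ and $O(C^{-2})$. We claim that their final values satisfy

$$
C^+-C=T\,[G(\kappa)+o(1)],\qquad \kappa^+-\kappa=\frac TC\,[F(\kappa)+o(1)], \tag{8}
$$

uniformly as $C\to\infty$.

By compactness, it suffices to check (8) along any sequence of revolutions with $C\to\infty$ and $\kappa\to\bar\kappa$. On these revolutions $\|v\|=o(C^2)$, whereas the factor multiplying $n$ in (6) has order $C^2$. Regarded as a function of $\phi$, the torque thus converges to $\tau^\infty$ at all but finitely many angles. The density $T^{-1}|dt/d\phi|$ converges uniformly to $1/(4K\Delta)$, evaluated at $\bar\kappa$. Integrating (5) and using bounded convergence and (P1) gives (8).

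Next, choose $M>0$ so that $G-M(\kappa-\kappa_*)F>0$ on $I_1$, and put

$$
U=C\exp\left[-\tfrac12M(\kappa-\kappa_*)^2\right]\le C.
$$

By (8), there are constants $c_1>0$ and $C_0\ge c_1^{-2}$ such that each revolution as above with $C\ge C_0$ has

$$
U^+-U\ge c_1T,\qquad \kappa^+\in I_1.
$$

The second statement holds because the steps in $\kappa$ are small and point inward on $I_1\setminus I$.

Take $R$ so large that $U(0)\ge C_0$. By induction, at the end $t_i$ of the $i$th revolution,

$$
C(t_i)\ge U(t_i)\ge C_0+c_1t_i.
$$

In particular, $t_i\le C(t_i)/c_1\le C(t_i)^{3/2}$, so the induction continues. Since $\dot C$ is bounded, the times $t_i$ cannot accumulate, and $\sum_i(t_{i+1}-t_i)/C(t_i)=\infty$.

Thus $C\to\infty$, and the errors in (8) tend to zero. Fix any neighborhood of $\kappa_*$. Eventually, each step that starts outside it moves toward $\kappa_*$ by at least a fixed multiple of $T/C$. The steps tend to zero and the sum of the ratios $T/C$ diverges, so $\kappa\to\kappa_*$. Summing the first relation in (8) now gives $C(t)/t\to G(\kappa_*)$. $\square$

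### B. An Explicit Window and the Size of the Runaway Set

Suppose first that the actuator frame is turned about $e_3$:

$$
a_1=(c,s,0),\quad a_2=(-s,c,0),\quad a_3=e_3,\qquad c=\cos\alpha,\quad s=\sin\alpha. \tag{9}
$$

Relabeling the actuators reduces every angle that is not a multiple of $\pi/4$ to the range $0<|\alpha|<\pi/4$. Define

$$
\lambda_-(\alpha)=\sqrt{\frac{c^2+r^2s^2}{s^2+r^2c^2}},\qquad
\lambda_+(\alpha)=\tan|\alpha|\,\frac{\arctan(r\cot|\alpha|)}{\arctan(r\tan|\alpha|)},
$$

with the limiting values $\lambda_-(0)=1/r$ and $\lambda_+(0)=\pi/(2r)$.

**Proposition 2.** *Let the frame be given by (9), with $0<|\alpha|<\pi/4$. Then $\lambda_-<\lambda_+$, and $F$ has a zero in $(0,1)$ if and only if*

$$
\lambda_-(\alpha)<b_1/b_2<\lambda_+(\alpha). \tag{10}
$$

*In that case the zero $\kappa_*$ is unique. For the wedge with $\nu=-\operatorname{sgn}\alpha$, every compact subinterval of $(0,1)$ with $\kappa_*$ in its interior is a runaway interval.*

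Thus, under (10), every direction in that wedge other than the axis itself leads to runaway at sufficiently high spin.

*Proof.* Appendix A shows that

$$
F=\frac{\nu sc\,\mu}{r\kappa K}\,Z,\qquad G=-\frac{\nu sc\,\mu}{rK}\,S, \tag{11}
$$

where

$$
D(x)=\frac{b_2}{\sqrt{s^2+r^2x'^2c^2}}-\frac{b_1}{\sqrt{c^2+r^2x'^2s^2}},
$$

$$
S(\kappa)=\int_0^\kappa\frac{D(x)}{x'^2}\,dx,\qquad
Z(\kappa)=r^2\int_0^\kappa D(x)\,dx-\kappa'^2S(\kappa).
$$

The following analysis of $S$ and $Z$ also applies at $\alpha=0$, which we use later.

The sign of $D(x)$ is that of $\Lambda(x)-b_1/b_2$, where

$$
\Lambda(x)=\sqrt{\frac{c^2+r^2x'^2s^2}{s^2+r^2x'^2c^2}}.
$$

Since $c^2>s^2$, this function is strictly increasing, and $\Lambda(0)=\lambda_-$. Direct integration shows that $\lambda_+$ is the mean of $\Lambda$ on $(0,1)$ with weight $(c^2+r^2x'^2s^2)^{-1/2}$. Hence $\lambda_-<\lambda_+$, and (10) is equivalent to

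$$
D(0)<0<\int_0^1D. \tag{12}
$$

Suppose that $Z(\kappa)=0$ for some $\kappa\in(0,1)$. This says that $\int_0^\kappa Dm=0$, where $m(x)=r^2-\kappa'^2/x'^2$ is positive and decreasing on $[0,\kappa]$. Therefore $D$ changes from negative to positive at some $x_0\in(0,\kappa)$. The function $\psi(x)=1/(x'^2m(x))$ is strictly increasing, so

$$
S(\kappa)=\int_0^\kappa Dm\,[\psi-\psi(x_0)]\,dx>0,\qquad
\frac{dZ}{d\kappa}=\mu^2D(\kappa)+2\kappa S(\kappa)>0. \tag{13}
$$

Every zero is thus an upward crossing, and there is at most one. At a zero, we also have $r^2\int_0^\kappa D=\kappa'^2S>0$, while $D>0$ on $(\kappa,1)$. So (12) is necessary.

Conversely, assume (12). Then $Z<0$ near $0$. As $\kappa\to1$, we have $S=O(1/\kappa')$, so $Z\to r^2\int_0^1D>0$ and a zero exists. When $\nu sc<0$, (11) and (13) give the signs required of a runaway interval. $\square$

We now allow a small misalignment about a general axis.

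**Proposition 3.** *Suppose that*

$$
1<rb_1/b_2<\pi/2, \tag{14}
$$

*and let $\theta<\pi^{-1}\arcsin(1/r)$. There is an $M$ such that every frame $a_j=\operatorname{Rot}(\gamma)e_j$ with $|\gamma_3|>M\|\gamma\|^2$ has a runaway interval whose cone contains at least the fraction $\theta$ of all directions.*

*If $b_1=b_2=b_3$, every body with distinct principal moments has a labeling for which (14) holds and every $\theta<1/4$ is allowed.*

The condition on $\gamma$ holds for all sufficiently small nonzero rotations about any axis that is not perpendicular to $e_3$.

*Proof.* Condition (14) is (10) at $\alpha=0$. For that angle, $Z$ has a unique zero $\kappa_*$, and (13) holds there. Choose a compact interval $I\subset(0,1)$ with $\kappa_*$ in its interior and with a cone of the required size.

At $\gamma=0$, the zeros of each $a_j^Tn$ are simple for $\kappa\in I$. By (P2), $F$ and $G$ are smooth in $(\kappa,\gamma)$ for small $\gamma$. By (P3), they are unchanged when $(\gamma_1,\gamma_2)$ is negated, so their derivatives in these two variables vanish at $\gamma=0$. Their values on the $\gamma_3$-axis are given by (11). Taking $\nu=-\operatorname{sgn}\gamma_3$, we obtain

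$$
\frac{(F,G)}{|\gamma_3|}=\frac{\mu}{rK}\left(-\frac Z\kappa,\ S\right)\bigg|_{\alpha=0}+O\!\left(\frac{\|\gamma\|^2}{|\gamma_3|}\right)
\quad\text{in } C^1(I).
$$

The hypothesis gives $\|\gamma\|<1/M$ and makes the remainder $O(1/M)$. For large $M$, $F$ therefore has exactly one zero in $I$. It crosses downward there, and $G$ is positive there.

For equal limits, choose the labeling with $r\le\sqrt2$. Then (14) holds because $\sqrt2<\pi/2$, and $\pi^{-1}\arcsin(1/r)\ge1/4$. $\square$

### C. Arbitrary Limits and a Nonvanishing Growth Rate

In Proposition 3, the growth rate is of the order of $|\gamma_3|$. Tumbles close to a principal axis admit a much stronger effect, which needs no condition on the limits.

**Proposition 4.** *Let the body have distinct principal moments, labeled so that $r\le\sqrt2$, and let the limits be arbitrary. For every $\lambda\in(0,1/3)$, there is a family of actuator frames converging to the principal frame, each with a runaway interval, for which*

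$$
\Gamma\to\lambda b_3.
$$

*Each of these intervals remains a runaway interval under sufficiently small changes of the inertia, frame, and limits.*

*Proof.* Take $\nu=1$ and a small $\varepsilon>0$. Start with the frame (9). Apply the small rotation $\operatorname{Rot}(\beta)$, with $\beta\perp e_3$, that makes $a_3$ a positive multiple of

$$
\left(\frac{\sigma\varepsilon\mu}{\sqrt2},\ \frac{\sigma\varepsilon\mu}{\sqrt2\,r},\ 1\right).
$$

Thus $\|\beta\|=O(\varepsilon)$. We consider shapes $\kappa=\varepsilon\eta$, where

$$
\eta=\frac{2y}{1-2y^2},\qquad 0<y<\tfrac12.
$$

We begin with the third actuator. Put $\vartheta=\phi-\pi/4$. By (6), the function $a_3^Tn/(\sigma\mu\varepsilon)$ extends smoothly to $\varepsilon=0$, where it equals

$$
\sin\vartheta+\eta\left(\tfrac12-\sin^2\vartheta\right)
=\eta\,(\sin\vartheta+y)\left(\frac1{2y}-\sin\vartheta\right).
$$

This function has two simple zeros, and its sign is $\chi=\operatorname{sgn}(\sin\vartheta+y)$. At $\varepsilon=0$ the averaging weight is uniform, so

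$$
\langle\chi\rangle=\frac2\pi\arcsin y,\qquad
\langle\chi\sin\phi\rangle=-\langle\chi\cos\phi\rangle=\frac{\sqrt2}{\pi}\sqrt{1-y^2}.
$$

Let $F_3$ and $G_3$ be the contributions of this actuator. From (5) and (7),

$$
\frac{F_3}{\varepsilon}\to
b_3\left\langle\chi\left[\frac{\mu^2}{\sqrt2}\left(\cos\phi+\frac{\sin\phi}{r^2}\right)-\eta\right]\right\rangle=-B(y),
\qquad G_3\to\frac{2b_3}\pi\arcsin y, \tag{15}
$$

where

$$
B(y)=\frac{2b_3}{\pi}\left[\frac{\mu^4}{2r^2}\sqrt{1-y^2}+\eta\arcsin y\right].
$$

Because the zeros are simple, the convergence is in $C^1$ on compact subsets of $(0,1/2)$. We have $\mu^4/(2r^2)\le1/4$, and $\eta$ is increasing with $\eta\ge2y$. Hence

$$
\frac{dB}{dy}\ge\frac{2b_3}\pi\left(2-\frac14\right)\frac{y}{\sqrt{1-y^2}}>0.
$$

Now let $F_{12}$ and $G_{12}$ be the contributions of the other two actuators. The zeros of $a_1^Tn$ and $a_2^Tn$ are simple even at $\kappa=0$, so these contributions are smooth in $(\kappa,\alpha,\beta)$ near the origin. They are even in $\beta$ by (P3). At $\beta=0$ they equal (11), which vanishes at $\alpha=0$. Therefore

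$$
F_{12}=f_0(\alpha)+O(|\alpha|\kappa+\varepsilon^2),\qquad
|\partial_\kappa F_{12}|+|G_{12}|=O(|\alpha|+\varepsilon^2), \tag{16}
$$

with $f_0(\alpha)=2sc\,\mu^3D(0)/(\pi r)$.

The function $f_0$ is continuous and odd. It is nonzero at arbitrarily small angles, because $\lambda_-(\alpha)$ increases strictly with $|\alpha|$. Set $y_*=\sin(\pi\lambda/2)\in(0,1/2)$. By the intermediate value theorem, we can choose $\alpha(\varepsilon)\to0$ with $f_0(\alpha(\varepsilon))=\varepsilon B(y_*)$. Then (15) and (16) give

$$
F/\varepsilon\to B(y_*)-B(y)\ \text{ in } C^1,\qquad G\to\frac{2b_3}\pi\arcsin y\ \text{ uniformly},
$$

on a compact neighborhood of $y_*$. For small $\varepsilon$, the corresponding shapes form a runaway interval. Its $\kappa_*$ tends to zero, so $\Gamma\to(2b_3/\pi)\arcsin y_*=\lambda b_3$. Persistence follows from (P2) and the simplicity of the zero of $F$. $\square$

## IV. Aligned Actuators and a Repaired Law

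For a constant attitude reference, the law (2) has

$$
v=-k_\omega h+w,\qquad k_\omega>0,\qquad \|w(t)\|\le\bar w, \tag{17}
$$

with $w=k_\Theta Jp_{\rm e}$. In this section, $w$ is any measurable signal with this bound.

### A. Exact Alignment

**Proposition 5.** *Let the principal moments be distinct, let $a_j=e_j$, and let $v$ satisfy (17). There is a constant $R_*$, depending only on $J$, the limits, $k_\omega$, and $\bar w$, such that every solution of (3) has $\|h(t)\|\le R_*$ for all sufficiently large $t$.*

*Proof.* In the variables $x=-\delta\,(r\mu h_1,\ \mu h_2,\ rh_3)$, the closed loop is

$$
\dot x=f+u,\qquad f=(x_2x_3,\,-x_1x_3,\,x_1x_2),\qquad
u_i=\operatorname{sat}_{\beta_i}(-f_i-k_\omega x_i+\tilde w_i), \tag{18}
$$

with constants $\beta_i>0$ and bounded $\tilde w$. Let $Q=\frac12(x_1^2+2x_2^2+x_3^2)$. Appendix B gives positive constants $R_0,c_2,c_3$ with the following property. If $R\ge R_0$ and $R^2\le Q\le3R^2$ throughout $[t_0,t_0+t]$, then

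$$
Q(t_0+t)-Q(t_0)\le c_2\log R-\frac{c_3\,t}{\log R}. \tag{19}
$$

Enlarge $R_0$ so that $c_2\log R<R^2$ for $R\ge R_0$. A solution with $Q=2R^2$ then reaches $Q=R^2$ in finite time without first reaching $3R^2$. Repeated halving brings $Q$ to at most $2R_0^2$, and afterward $Q$ never exceeds $3R_0^2$. $\square$

By Proposition 4, this guarantee has no margin with respect to misalignment, for any such body, limits, or gains.

### B. Limiting the Cancellation Term

The runaway requires the cancellation term to override the damping. The elementary remedy below follows the established practice of leaving the gyroscopic torque uncancelled at high spin [5]–[7]. Let $b=\min_jb_j$ and

$$
H_*=\frac{4}{k_\omega b}\sum_jb_j(2b_j+\bar w).
$$

**Proposition 6.** *Let the inertia and the orthonormal actuator frame be arbitrary, let $v$ satisfy (17), and apply the torque*

$$
\tau=\operatorname{Sat}\bigl(\operatorname{Sat}(g)+v\bigr).
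$$

*Then $\|h(t)\|\le H_*$ for $t\ge2\|h(0)\|/b$. If also $\bar w\le b/4$ and $H_*^2\le b\min_iJ_i/4$, then $\tau=g+v$ for all $t\ge(2\|h(0)\|+4H_*)/b$.*

Under the last two conditions, which hold for small $k_\Theta$ and large $k_\omega$, the loop thus becomes exactly the unsaturated loop studied in [1]. Linear dependence of the time on $\|h(0)\|$ is unavoidable, since $\frac d{dt}\|h\|\ge-\|\tau\|$.

*Proof.* Write $\xi_j=a_j^Th$, and consider any torque $\tau=\operatorname{Sat}(-k_\omega h+z)$. Whenever $k_\omega|\xi_j|\ge b_j+|a_j^Tz|$, actuator $j$ is saturated against $\xi_j$. Since $h^Tg=0$, it follows that

$$
\frac12\frac d{dt}\|h\|^2\le-b\|h\|+\frac2{k_\omega}\sum_jb_j\bigl(b_j+|a_j^Tz|\bigr). \tag{20}
$$

For $z=\operatorname{Sat}(g)+w$, the last term is at most $bH_*/2$. Hence $\frac d{dt}\|h\|\le-b/2$ whenever $\|h\|\ge H_*$, which proves the first assertion.

Once $\|h\|\le H_*$, the additional hypotheses give $\|g\|\le b/4$, so the inner saturation is inactive. If $k_\omega\xi_j\ge b_j/2$, then

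$$
\dot\xi_j\le-a_j^Tg+\operatorname{sat}_{b_j}(a_j^Tg-b_j/4)=-b_j/4.
$$

The symmetric estimate holds for negative $\xi_j$. After a further time $4H_*/b$, we therefore have $k_\omega|\xi_j|\le b_j/2$ permanently for every $j$. Each commanded component then has magnitude at most $b_j$. $\square$

Inequality (20) also shows how fast a runaway tumble must be. Apply it to the unrepaired law, for which $z=g+w$. For large $k_\omega$, it shows that $\|h\|$ cannot cross the level $k_\omega b\min_iJ_i/(4\sum_jb_j)$ from below. The threshold in Proposition 1 thus grows at least linearly with the damping gain.

## V. Conclusions and Future Research

For bodies with distinct principal moments and three orthogonal clipped actuators, exact gyroscopic cancellation does not give robust global tumble recovery. Under damped regulation, every spin is brought into a fixed bounded set when the actuators lie on the principal axes. Arbitrarily small products of inertia can instead produce unbounded spin-up from a solid cone of sufficiently fast tumbles. Reshaping a bounded proportional term or changing the switching rule cannot remove this runaway, whereas limiting the cancellation term does.

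These results do not conflict with the flights reported in [1], which used high damping and a vehicle that saturates motor by motor. The averaged dynamics of such coupled mixers remain to be evaluated. Explicit spin thresholds, and a necessary and sufficient runaway condition for every actuator frame, are also open.

## Appendix

### A. The Averages in Proposition 2

Let $L_1=\sqrt{c^2+r^2s^2}$ and $L_2=\sqrt{s^2+r^2c^2}$. By (6) and (9), $a_j^Tn=\nu\Delta L_j\sin(\phi-\phi_j)$ for $j=1,2$, where

$$
(\cos\phi_1,\sin\phi_1)=\frac{(c,rs)}{L_1},\qquad (\cos\phi_2,\sin\phi_2)=\frac{(-s,rc)}{L_2}.
$$

Antiderivatives of $\cos\phi/\Delta$ and $\sin\phi/\Delta$ are $\kappa^{-1}\arcsin(\kappa\sin\phi)$ and $-\kappa^{-1}\operatorname{arsinh}(\kappa\cos\phi/\kappa')$. Splitting the integrals at $\phi_j$ and $\phi_j+\pi$ gives

$$
\langle\tau_1^\infty\cos\phi\rangle=\frac{\nu}{\kappa K}\left[b_2s\arcsin\frac{\kappa rc}{L_2}-b_1c\arcsin\frac{\kappa rs}{L_1}\right],
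$$

$$
\langle\tau_2^\infty\sin\phi\rangle=-\frac{\nu}{\kappa K}\left[b_2c\operatorname{arsinh}\frac{\kappa s}{\kappa'L_2}-b_1s\operatorname{arsinh}\frac{\kappa c}{\kappa'L_1}\right].
$$

Both brackets vanish at $\kappa=0$, and their derivatives are $rsc\,D(\kappa)$ and $sc\,D(\kappa)/\kappa'^2$. They therefore equal $rsc\int_0^\kappa D$ and $sc\,S(\kappa)$. Finally, $\langle\Delta\tau_3^\infty\rangle=0$, because $\operatorname{sgn}(\sin\phi\cos\phi)$ has integral zero. Substitution into (5) and (7) yields (11).

### B. The Decrease Estimate in Proposition 5

Consider (18) on the shell $R^2\le Q\le3R^2$, with $R$ large, and put $M=R^{1/4}$. In this appendix, $c$ denotes positive constants. These, and the constants in $O(\cdot)$, are independent of $R$ and of the solution. Write

$$
y_i=|x_i|,\qquad s=\operatorname{sgn}(x_1x_2x_3),\qquad (s_1,s_2,s_3)=(s,-s,s),
$$

$$
\rho_1=\sqrt{x_2^2+x_3^2},\qquad \rho_2=y_1+y_3,\qquad \rho_3=\sqrt{x_1^2+x_2^2}.
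$$

Thus $s_i=\operatorname{sgn}(x_if_i)$. We call $\{\rho_i<M\}$ the $i$th *tube*. Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. With $\zeta_i=\zeta(\rho_i/M)$, define

$$
\Psi_1=\zeta_1\arctan\frac{y_3}{y_2},\qquad
\Psi_2=-\int_0^{\rho_2}\frac{\zeta(p/M)}p\,dp,\qquad
\Psi_3=\zeta_3\arctan\frac{y_1}{y_2},
$$

$$
V=Q+\beta_1\Psi_1+2\beta_2\Psi_2+\beta_3\Psi_3.
$$

The $\Psi_i$ extend to Lipschitz functions with constants $O(1/M)$, and $|V-Q|=O(\log R)$. Also, $\dot Q=x_1u_1+2x_2u_2+x_3u_3$.

*Inside a tube.* In the $i$th tube, $y_i\ge cR$ and $|f_i|\le M^2$, so $x_iu_i=-\beta_iy_i$. The other terms of $\dot Q$ are $O(M)$, and $\Psi_i=0$. The other two $\Psi_j$ have local Lipschitz constants $O(1/R)$, while $\|\dot x\|=O(RM)$. Hence $\dot V\le-cR$.

*Outside the tubes.* Here at least two of the $y_i$ are at least $M/2$. The coordinate planes are therefore crossed with nonzero speed and occupy a null set of times. The field $f$ conserves $\rho_1$ and $\rho_3$, and differentiation gives

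$$
\dot\Psi_i=\zeta_is_iy_i+O(1/M).
$$

We claim that

$$
x_iu_i+\beta_i\zeta_is_iy_i\le0. \tag{21}
$$

If $\rho_i\le2M$, then $x_iu_i=-\beta_iy_i$ as before, and (21) follows. Otherwise $\zeta_i=1$. If $s_i=-1$, (21) follows from $|u_i|\le\beta_i$. If $s_i=1$, then $f_i$ and $x_i$ have the same sign and $|f_i|+k_\omega y_i\ge cM$, so again $x_iu_i=-\beta_iy_i$. This proves (21), and hence $\dot V\le O(1/M)$.

Now consider the *layer* $-k_\omega/2<sy_2<0$. Let $i\in\{1,3\}$ index the larger of $y_1$ and $y_3$. Then $y_i\ge cR$ and $|f_i|\le k_\omega y_i/2$, so $x_iu_i=-\beta_iy_i$. Since $s_i=-1$, the left side of (21) is at most $-\beta_iy_i$. Thus $\dot V\le-cR$ in the layer as well.

*Frequency of dissipation.* We show that every time interval of length $T=T_0(\log R)/R$, with $T_0$ a large constant, includes a time of at least $c/R^2$ in the tubes or the layer. If some $\rho_i$ reaches $M/2$ or less, this follows from $\|\dot x\|=O(R^2)$. Assume instead that all $\rho_i>M/2$ throughout the interval.

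While $y_2\le k_\omega/2$, both $y_1$ and $y_3$ are at least $M/4$, and one of them is at least $cR$. The quantity $sy_2=x_2\operatorname{sgn}(x_1x_3)$ then decreases at the rate $y_1y_3+O(1)$, which lies between $cR$ and $O(R^2)$. Each such passage lasts $O(1/R)$, and a complete passage spends at least $c/R^2$ in the layer.

Consider next an interval of length $\ell$ on which $y_2\ge k_\omega/2$. The product $P=x_1x_3$ satisfies

$$
\operatorname{sgn}(x_2)\dot P=y_2(x_1^2+x_3^2)+O(\rho_2)\ge\tfrac12y_2(1+|P|).
$$

Since $|P|=O(R^2)$, we get $\int y_2\,dt=O(\log R)$. Moreover, $P$ vanishes at most once, so $x_1$ and $x_3$ each change sign at most once. The angles $\arctan(x_3/x_2)$ and $\arctan(x_1/x_2)$ have derivatives $x_1+O(1/M)$ and $x_3+O(1/M)$. Consequently,

$$
R\ell\le\int(y_1+y_2+y_3)\,dt\le4\pi+O(\ell/M)+O(\log R),
$$

so $\ell=O((\log R)/R)$. For large $T_0$, an interval of length $T$ thus contains a complete passage, as required.

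Summing over consecutive intervals of length $T$, we find

$$
V(t_0+t)-V(t_0)\le O\bigl(tR^{-1/4}\bigr)-\frac cR\left\lfloor\frac tT\right\rfloor\le O(1)-\frac{c_3\,t}{\log R}
$$

for large $R$. Together with $|V-Q|=O(\log R)$, this proves (19).
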